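# On the minimax rate of Metropolis-type relaxation with a unit-step penalty and a pulsed multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Metropolis chains with energy $U+\theta_nV$ on a finite set, used to sample a Gibbs distribution restricted to the minimizers of the penalty $V$. The known guarantees concern increasing multipliers and are polynomial in the number $N$ of steps. We determine what can be achieved when the multipliers are arbitrary, possibly random, but chosen before the run. Suppose that $V$ is integer-valued, changes by at most one in each move, and has critical height at most $h\geqslant1$. We construct a two-valued random schedule, depending only on $N$, $h$ and a regularity bound $K$, under which the law of the final state, averaged over the schedule, has variation error $O(\exp(-cN^{1/2^h}))$. We then prove that, for $K$ large enough, no schedule improves the exponent $1/2^h$ uniformly over the problems with these two bounds. For $h=1$, which covers the indicator penalty of any constraint set, the schedule is deterministic. Without the unit-step assumption, there is a three-state problem on which every schedule has polynomial error.

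*AMS subject classification:* primary 60J10, 65C05; secondary 30C85. *Keywords:* Metropolis dynamics, constrained simulation, critical height, nonmonotone schedules, minimax rate.

## 1 Introduction

Let $\Omega$ be a finite set and let $q$ be an irreducible Markov kernel on $\Omega$, reversible with respect to a probability $\mu$. Distinct states $x,y$ are *neighbors* if $q(x,y)>0$. Given an energy $U:\Omega\to\mathbb R$ and a nonconstant penalty $V$ with $\min V=0$, we wish to sample from
$$\widetilde\pi(x)=Z^{-1}\mathbb 1_{\{x\in\widetilde\Omega\}}\,\mu(x)e^{-U(x)},\qquad \widetilde\Omega:=\{V=0\}.$$
Relaxation with constraints does so by means of the Metropolis kernels
$$P_\theta(x,y)=q(x,y)\exp\big(-(W_\theta(y)-W_\theta(x))^+\big)\quad(y\neq x),\qquad W_\theta:=U+\theta V,$$
where the fixed temperature has been absorbed in $U$ and $\theta$. The limit kernel $P_\infty$ rejects every move that increases $V$, and it preserves $\widetilde\pi$. Let $V(x,y)$ be the minimum, over paths from $x$ to $y$, of the largest penalty on the path. The critical height (Holley and Stroock (1988), Chiang and Chow (1988)) is
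$$h_V:=\max_{x,y\in\Omega}\{V(x,y)-V(x)-V(y)\}.$$

We call $\mathcal P=(\Omega,U,V,q)$ a *problem*. A *schedule* of length $N$ is a random element $\theta$ of $[0,\infty]^N$, drawn before the run and independently of the initial state. Its error is
$$e(\theta,\mathcal P):=\sup_{\nu_0}\big\|\,\mathrm E[\nu_0P_{\theta_1}\cdots P_{\theta_N}]-\widetilde\pi\,\big\|_{\rm Var}.$$

**Problem** (fastest relaxation): Given only bounds on the size of the problem and on its barriers, how small can a schedule make this error?

We shall answer this question for *unit-step* penalties:

**(A.1)** $V$ is integer-valued and $|V(x)-V(y)|\leqslant1$ for all neighbors $x,y$.

Every constraint set has such penalties, for instance the graph distance to $\widetilde\Omega$ and the indicator of its complement. In Section 2 we define classes $\mathcal C(h,K)$ of unit-step problems with $h_V\leqslant h$. Every such problem belongs to $\mathcal C(h,K)$ for $K$ large. Our main result, Theorem 5.1, is that for $h\geqslant1$ and $K\geqslant K_h$,
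$$\inf_\theta\ \sup_{\mathcal P\in\mathcal C(h,K)}e(\theta,\mathcal P)=\exp\big(-\Theta(N^{1/2^h})\big)\qquad\text{as }N\to+\infty .\tag{1.1}$$
Thus convergence can be made faster than any power of $N$, and each additional unit of critical height squares the dependence of the running time on $\ln(1/\text{error})$.

Relaxation with constraints goes back to Geman and Geman (1987), and Yao (2000) proved convergence for Metropolis chains. Robini, Bresler and Magnin (2002) showed that increasing multipliers $\theta_n\sim\zeta\ln n$ with $\zeta<h_V^{-1}$ suffice. Under (A.1), their best rate is $O(N^{-1/(h_V+1)})$. The general variation bounds of He *et al.* (2026) for chains that track a path of equilibria are also polynomial in the running time.

For monotone schedules a polynomial rate is unavoidable. When $U$ is constant, relaxation is ordinary annealing for $V$. Catoni (1992) and Trouvé (1996) showed that the smallest worst-case failure probability of monotone annealing is $N^{-1/D+o(1)}$, where $D$ is the largest ratio of depth to energy among the nonglobal local minima. A path with penalties $0,1,\dots,h+1,h,\dots,1$ has $h_V=D=h$.

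It is known that monotone schedules need not be optimal. Hajek and Sasaki (1989) gave examples, and Boese and Kahng (1994) found others numerically. Oscillating penalties and temperatures are established heuristics (Glover and Laguna (1997), Möbius *et al.* (1997)), and Wang and Lu (2026) accelerate relaxation by switching individual barriers. We know of no earlier superpolynomial rate for constrained relaxation on a general class of landscapes with barriers, nor of a matching bound for all nonmonotone schedules. The difficulty specific to sampling is that an abrupt schedule drives the chain far from equilibrium, while the weights of the feasible components must still come out right for an unknown $U$.

Section 2 defines the classes and collects some estimates. Section 3 constructs the schedule, which keeps the multiplier infinite except for isolated pulses. Stopping a sequence of pulses at a uniform random time produces, at the highest level reached, a small multiple of the equilibrium measure, up to an exponentially small error. The next pulse therefore crosses the barrier in a balanced way. This borrows the uniform stopping rule of Lovász and Winkler (1995) and the occupation identity of Pitman (1977). Section 4 proves the lower bound on a landscape modeled on a binary counter. Section 5 gathers the results and describes their limits.

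## 2 General results

Assume (A.1). A *basin* with *ceiling* $k\in\mathbb N$ is a connected component $B$ of $\{V\leqslant k\}$, the ceiling being part of the data. Its *depth* is $k-\min_BV$, its *floor* is the set of minimizers of $V$ on $B$, and its *rim* is $B\cap\{V=k\}$. Its *children* are the basins with ceiling $k-1$ that it contains. This is the cycle decomposition of Freidlin and Wentzell (1984) in the present setting.

We denote by $\mathcal C(h,K)$ the class of problems that satisfy (A.1), $h_V\leqslant h$ and the following conditions:

**(A.2)** $|\Omega|\leqslant K$, and $q(x,y)\geqslant1/K$ for all neighbors $x,y$;

**(A.3)** $U(x)\leqslant U(y)+K$ whenever $x,y$ are neighbors with $V(x)<V(y)$;

**(A.4)** the floor of every basin $B$ contains a state $x_B$, its *root*, which can be reached from each state of $B$ by a path in $B$ no step of which increases $U$ by more than $K$.

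The last two conditions hold whenever $K\geqslant\max U-\min U$.

In Sections 2 and 3, the problem lies in $\mathcal C(h,K)$, and $c,C$ denote positive constants depending only on $h$ and $K$. Put
$$P:=P_K,\qquad w:=\mu e^{-U-KV},\qquad Q(x,y):=w(x)P(x,y)=Q(y,x).$$
By (A.3), $P$ accepts every move that decreases $V$. Hence $P$ and $P_\infty$ give the same probability to every move between neighbors that does not increase $V$. Let $m_B$ be the $w$-measure of the floor of $B$, and let $\pi_B$ be the restriction of $w/m_B$ to that floor. Each $\pi_B$ is invariant for $P_\infty$.

We use three facts on electrical networks (Lyons and Peres (2016), Chapter 2). Merging vertices does not increase effective resistances. Passing to the trace of the walk on a subset preserves them. Finally, from any starting point, the expected number of visits to $v$ before a set is hit is at most the total conductance at $v$ times the effective resistance between $v$ and that set.

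**Lemma 2.1**

(i) *Distinct basins of equal depth are disjoint. A basin of depth $d$ that meets a deeper basin $D$ lies in a child of $D$ of depth at least $d$.*

(ii) *There is exactly one basin $B$ of depth $h$, and $\pi_B=\widetilde\pi$.*

(iii) *For every basin $B$, we have $w(B)\leqslant Cw(x_B)$. In the network $(B,Q)$, the resistance between any $x\in B$ and $x_B$ is at most $C/w(x)$.*

(iv) *For every $x$ and $L\geqslant1$, the law $P_\infty^L(x,\cdot)$ is within $Ce^{-cL}$ of a mixture of the laws $\pi_B$ with $B$ of depth $0$.*

*Proof.* If two basins with different ceilings meet, the one with the higher ceiling contains the other and is strictly deeper. This gives (i).

If $x$ is in the floor of a basin of depth $h$ and $y\in\widetilde\Omega$, then $V(x,y)\leqslant V(x)+h$, so the basin contains $y$. This gives (ii).

For (iii), take a simple path from $x$ to $x_B$ as in (A.4). Each of its steps satisfies $P(y,y')\geqslant e^{-2K}/K$, whence $w(y')\geqslant Q(y,y')\geqslant cw(y)$. All weights and conductances along the path are therefore at least $cw(x)$.

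For (iv), note that basins of depth $0$ are closed for $P_\infty$. From a state $x$ outside them, follow a path to the root of the basin with ceiling $V(x)$ until $V$ first decreases. Repeating this, we enter a basin $B$ of depth $0$ within $K^2$ steps with probability at least $c$. Some $y\in B$ has a neighbor with a larger penalty. Follow a simple path in $B$ from $x_B$ to $y$, stopping early if the next step would increase $U$ by more than $1$. The final state $y'$ is reached with probability at least $c$, and $P_\infty(y',y')\geqslant(1-e^{-1})/K$. Hence $P_\infty^{2\lceil K\rceil}(\cdot,y')\geqslant c$ on $B$, and Doeblin's argument concludes. □

## 3 A hierarchy of pulsed schedules

### 3.1 Notation and construction

A binary word drives the chain by applying $P$ at each letter $1$, called a *pulse*, and $P_\infty$ at each letter $0$. Fix an integer $L\geqslant1$. We define random words $\mathsf A_d$ (ascents), $\mathsf E_d$ (equilibrations) and $\mathsf R_d$ (rounds), and we write $\ell_d$ for the length of $\mathsf E_d$. Let $\mathsf A_0$ be empty, $\mathsf E_0=0^L$, $\kappa_0=1$, and
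$$\mathsf R_d=\mathsf A_d\,1\,\mathsf E_d,\qquad \mathsf E_{d+1}=\mathsf E_d\,\mathsf R_d^{\,L/\kappa_d},\qquad \mathsf A_{d+1}=0^{\ell_d-1-\tau}\,\mathsf A_d\,1\,\mathsf E_d[\tau],\qquad \kappa_{d+1}=\kappa_d/\ell_d .$$
Here $\tau$ is uniform on $\{0,\dots,\ell_d-1\}$, $\mathsf E_d[\tau]$ is the prefix of length $\tau$, and all copies of words and of $\tau$ are independent. The lengths are deterministic, with $|\mathsf A_d|=\ell_0+\dots+\ell_{d-1}$ and $1/\kappa_d=\ell_0\cdots\ell_{d-1}$. By induction,
$$\ell_d\leqslant CL^{2^d}\qquad(0\leqslant d\leqslant h).\tag{3.1}$$

A quantity is *negligible* if it is bounded by $Ce^{-cL}$, and $\approx$ denotes equality up to a negligible term. By (3.1), a sum of negligible terms over all the steps of a word is negligible. We may assume that $L$ is large.

To a basin $D$ we attach a network whose nodes are its rim states $s$ and its children $T$. Its conductances are
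$$\widehat Q(s,v)=\widehat Q(v,s):=w(s)P_\infty(s,v),$$
and there are no edges between children. Apart from loops, this is $(D,Q)$ with each child merged into one node. Let $\widehat w(v)$ be the total conductance at $v$, and put $\widehat P(v,v'):=\widehat Q(v,v')/\widehat w(v)$. Then $\widehat w(s)=w(s)$ and $\widehat w(T)\leqslant w(T)$. If the rim is empty, then $D=\Omega$ has a single child and the assertions about this network are void.

**Proposition 3.1** *The following hold for $0\leqslant d\leqslant h$.*

(a) *Let $B$ have depth $d$. Started from $\pi_B$ and driven by $\mathsf A_d$, the chain leaves $B$ with negligible probability, and it ends at each rim state $s$ of $B$ with probability $\approx\kappa_dw(s)/m_B$.*

(b) *Let $D$ have depth at least $d$. Started from any law on $D$ and driven by $\mathsf E_d$, the chain leaves $D$ with negligible probability. For each child $T$ there is a number $n(T)\geqslant0$ such that the expected number of jumps from $T$ to each rim state $s$ is $\approx n(T)\widehat P(T,s)$. If $T$ has depth at least $d$, then $n(T)=0$.*

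(c) *For any initial law, the law at the end of $\mathsf E_d$ is within negligible distance of a mixture of the laws $\pi_B$ with $B$ of depth $d$.*

The proof is an induction on $d$, which rests on the analysis of a single round.

### 3.2 The effect of one round

Fix $d<h$ and a basin $D$ of depth greater than $d$. Let $\partial$ be the set of its children of depth at least $d$. This set includes the child $B_D$ that contains $x_D$. The other nodes are called *interior*. Let $H_T(v)$ be the probability that the $\widehat P$-walk from $v$ first meets $\partial$ at $T$, and put
$$J(T,T'):=\sum_s\widehat Q(T,s)H_{T'}(s),\qquad T,T'\in\partial .$$
These are the conductances of the trace of the walk on $\partial$. In particular, $J$ is symmetric.

**Lemma 3.1** *Assume that Proposition 3.1 holds for $d$. Let $B$ be a child of $D$ of depth $d$. Run $\mathsf R_d$ from $\pi_B$, and let time $0$ be the instant just after $\mathsf A_d1$.*

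(i) *The expected number $n(s)$ of times $0\leqslant t<\ell_d$ spent at a rim state $s$ of $D$ satisfies $n(s)\approx\kappa_dH_B(s)w(s)/m_B$.*

(ii) *The chain ends in $T\in\partial\setminus\{B\}$ with probability $\approx\kappa_dJ(B,T)/m_B$. It ends outside the members of $\partial$ with negligible probability.*

*Proof.* By (a), at time $0$ the chain is at $s$ with probability $\approx\kappa_d\widehat Q(B,s)/m_B$. Up to a negligible probability, it is otherwise in $B$. By (b), (c) and Lemma 2.1(i), it ends in a member of $\partial$, again up to a negligible probability.

For interior children, take $n(T)$ from (b). During $\mathsf E_d$, the expected number of steps from an interior node $v$ to a node $v'$ is $\approx n(v)\widehat P(v,v')$. For a child, this is (b). For a rim state, it holds because $P$ and $P_\infty$ differ only through moves that leave $D$, and the expected number of these is negligible. Also by (b), the expected number of jumps out of members of $\partial$ is negligible.

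Balancing arrivals and departures at each interior node $v$ gives
$$n(v)\approx\frac{\kappa_d}{m_B}\widehat Q(B,v)+\sum_{v'\text{ interior}}n(v')\widehat P(v',v).\tag{3.2}$$
Since $H_B$ is harmonic at interior nodes, the exact version of (3.2) is solved by $\kappa_dH_B(v)\widehat w(v)/m_B$.

The difference between $n$ and this solution is a negligible vector multiplied by the Green matrix of the walk killed on $\partial$. The entries in column $v$ of this matrix are at most $\widehat w(v)$ times the resistance between $v$ and $B_D$. By Lemma 2.1(iii), this product is bounded. Indeed, for a rim state the resistance is at most $C/w(s)$. For a child it is at most $C/w(x_T)$, while $\widehat w(T)\leqslant Cw(x_T)$. This proves (i).

The probability of ending in $T\in\partial\setminus\{B\}$ is $\approx\sum_sn(s)\widehat P(s,T)\approx\kappa_dJ(T,B)/m_B$, which proves (ii). □

### 3.3 The induction

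*Proof of Proposition 3.1.* For $d=0$, assertion (a) holds because the rim is the floor, (b) holds because $V$ never increases, and (c) is Lemma 2.1(iv). Assume the proposition for some $d<h$.

*Assertion* (a). Let $D$ have depth $d+1$. All members of $\partial$ then have depth $d$, and
$$\pi_D=\sum_{B\in\partial}\frac{m_B}{m_D}\pi_B,\qquad\sum_{B\in\partial}H_B=1 .$$
The leading zeros of $\mathsf A_{d+1}$ preserve $\pi_D$. Averaging Lemma 3.1(i) over $B$ and dividing by $\ell_d$, we find that the chain ends at $s$ with probability $\approx\kappa_{d+1}w(s)/m_D$. Confinement to $D$ follows from (a) and (b) for $d$.

*Assertion* (b). Let $D$ have depth at least $d+1$. We apply (b) for $d$ to each copy of $\mathsf E_d$ in $\mathsf E_{d+1}$. By (c) and Lemma 2.1(i), each round starts, up to a negligible error, from a mixture of laws $\pi_B$, where $B$ has depth $d$ and lies in a child of $D$. Up to a negligible probability, the word $\mathsf A_d$ keeps the chain in $B$, and the next pulse keeps it in $D$.

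That pulse reaches the rim of $D$ only if $B$ is itself a child of $D$. It then leads to $s$ with probability $\approx\kappa_d\widehat Q(B,s)/m_B$, which is proportional to $\widehat P(B,s)$. Children of depth at least $d+1$ thus contribute nothing. Summing over the rounds gives (b).

*Assertion* (c). Every basin $B$ of depth $d$ is a child of a basin $D$ of depth greater than $d$. By Lemma 3.1(ii) and (c) for $d$, one round takes $\pi_B$ to within negligible distance of $\sum_{B'}S(B,B')\pi_{B'}$, where $S$ is a matrix indexed by the basins of depth $d$. We may choose $S$ so that its row $B$ gives total mass $\kappa_dJ(B,T)/m_B$ to the basins in $T$, for each $T\in\partial\setminus\{B\}$, and gives the remaining mass to $B$.

We have $H_B(s)\geqslant1/K$ for $s$ adjacent to $B$, so that
$$S(B,B)\geqslant1-\kappa_d(1-1/K)\,\widehat w(B)/m_B .$$
For $d=0$, we have $\widehat w(B)\leqslant m_B$. For $d\geqslant1$, we have $\widehat w(B)\leqslant Cm_B$ and $\kappa_d\leqslant1/L$. In both cases $S$ is stochastic and
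$$S(B,B)\geqslant e^{-C\kappa_d}.\tag{3.3}$$

Let $\partial^*=\{B_D\}$ if $D$ has depth $d+1$. Otherwise, let $\partial^*$ be the set of children of depth greater than $d$. In both cases $B_D\in\partial^*$. Until it enters a member of $\partial^*$, the $S$-chain is a network walk with conductances $\kappa_dJ$ between distinct nodes and total conductance $m_B$ at $B$. By Lemma 2.1(iii), it enters a member of $\partial^*$ in expected time at most $C/\kappa_d$.

Entering a child of depth greater than $d$ lowers the ceiling of the current basin, by Lemma 2.1(i). This happens at most $K$ times. Hence, in expected time at most $C/\kappa_d$, the $S$-chain reaches $B_D$ for some $D$ of depth $d+1$.

The depth-$d$ children of such a $D$ form a closed class with reversible law $m_B/m_D$. By Markov's inequality and (3.3), there is an integer $j\leqslant C/\kappa_d$ with two properties. The chain enters one of these classes within $j$ steps with probability at least $1/2$, and $S^j(\cdot,B_D)\geqslant c$ on each class. After $L/\kappa_d$ steps, Doeblin's argument leaves a negligible error, which proves (c). □

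## 4 A lower bound for arbitrary schedules

In this section $h\geqslant1$, and all constants depend only on $h$.

**Theorem 4.1** *There are constants $K_h$ and $C$ with the following property. For every $N\geqslant1$ and every schedule $\theta$ of length $N$, some problem $\mathcal P\in\mathcal C(h,K_h)$ satisfies $e(\theta,\mathcal P)\geqslant\exp(-CN^{1/2^h})$.*

We shall show that an accurate schedule must contain many copies of a certain pattern of pulses, and that these copies must be far apart.

### 4.1 Ramps

Let $(\omega_n)$ be a binary sequence. A *ramp* of depth $i$ has states $y_0,\dots,y_i$, from its *bottom* to its *top*, and an exit beyond $y_i$. At step $n$, a walk on the ramp moves

- from $y_j$ to $y_{j-1}$ with probability $1/4$, for $j\geqslant1$;
- from $y_j$ to $y_{j+1}$ with probability $\omega_n/4$, for $j<i$;
- from $y_i$ to the exit with probability $1/4$.

For the move out of $y_0$, however, the factor $1/4$ is replaced by a parameter $z$. In all other cases the walk stays put. Let $F_i(s,t;z)$ be the probability that a walk at $y_i$ at time $s$ has not exited and is at $y_0$ at time $t$. This is a polynomial in $z$, which vanishes if $t-s<i$.

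Put $\gamma_0(n)=1$. For $i\geqslant1$, let $\gamma_i(n)$ be $\omega_n$ times the probability that a walk at $y_1$ at time $n$ exits before visiting $y_0$. Define
$$d_i(s,t):=\sum_{s<n\leqslant t}\gamma_i(n).$$
This quantity does not depend on $z$, is additive over intervals, and satisfies $d_0(s,t)=t-s$. It is nonincreasing in $i$, as one sees by coupling the walks on ramps of consecutive depths until the shorter one is exited.

**Lemma 4.1** *There is a constant $r\in(0,1/8]$ such that, for $i\leqslant h$ and $t-s\geqslant i$, we have $|F_i(s,t;z)|\leqslant2$ on the disc $\Delta:=\{z\in\mathbb C:|z-r|\leqslant r\}$, and*
$$ce^{-Cd_i(s,t)}\leqslant F_i(s,t;z)\leqslant Ce^{-cd_i(s,t)}\qquad\text{for }z\in[r,2r].$$

*Proof.* For $i=0$ we have $F_0=(1-z)^{t-s}$. Let $i\geqslant1$. From any state, $i$ downward proposals suffice to reach $y_0$. Hence the probability of remaining in $\{y_1,\dots,y_i\}$ for $j$ steps is at most $C_0\lambda^j$, for constants $C_0$ and $\lambda<1$.

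First start the walk from $y_0$ at time $t_0$, and let $p_n$ be its mass at $y_0$ at time $n$. Let $Y_n$ be its total mass at time $n$, each state being weighted by the probability of visiting $y_0$ before exiting. Decomposing at the last departure from $y_0$, we have for complex $z$
$$Y_n=Y_{n-1}-z\gamma_i(n)p_{n-1},\qquad|Y_n-p_n|\leqslant C_0|z|\sum_{t_0<m\leqslant n}\lambda^{n-m}|p_{m-1}|.$$
Put $A=2C_0/(\sqrt\lambda-\lambda)$, and choose $r\leqslant1/8$ with $4rA\leqslant1$ and $1-4r\geqslant\sqrt\lambda$.

We claim that $|Y_n-p_n|\leqslant A|z||Y_n|$ on $\Delta$. Suppose that this holds before time $n$. Then $|p_{m-1}|\leqslant2|Y_{m-1}|$ and $|Y_m|\geqslant\sqrt\lambda\,|Y_{m-1}|$ for $m\leqslant n$. Thus $|p_{m-1}|\leqslant2\lambda^{-(n-m+1)/2}|Y_n|$, and summing the geometric series proves the claim.

It follows that
$$Y_n=\prod_{t_0<m\leqslant n}\big(1-z\gamma_i(m)(1+\varepsilon_m)\big),\qquad|\varepsilon_m|\leqslant A|z|\leqslant\tfrac12 .$$
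On $\Delta$ we have $2\,\mathrm{Re}\,z\geqslant|z|^2/r$. The squared modulus of each factor is therefore at most $1-\gamma_i(m)|z|^2(1/r-2A-9/4)\leqslant1$, so $|p_n|\leqslant2$. For $z\in[r,2r]$, the same product gives
$$\tfrac12e^{-Cd_i(t_0,n)}\leqslant p_n\leqslant2e^{-cd_i(t_0,n)}.$$

Finally, start from $y_i$ at time $s$ and decompose at the first visit $t_0$ to $y_0$. The probabilities of the possible values of $t_0$ do not depend on $z$, have sum at most $1$, and decay geometrically in $t_0-s$. The value $t_0=s+i$ has probability $4^{-i}$. Since $0\leqslant d_i(s,t)-d_i(t_0,t)\leqslant t_0-s$, the lemma follows. □

### 4.2 The test problems

A *profile* is a sequence $(i_1,\dots,i_k)$ in $\{0,\dots,h\}$. Its upper and lower levels are given by
$$l_0=0,\qquad u_j=l_{j-1}+1,\qquad l_j=u_j-i_j .$$
It is *nested* if $l_{j'}\geqslant l_j$ whenever $j<j'$ and $u_{j+1},\dots,u_{j'}<u_j$. Among the nested profiles with all $u_j\leqslant h$, we distinguish two kinds:

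- a *dead end* has all $l_j\geqslant1$ for $j\geqslant1$;
- a *route* has $l_j\geqslant1$ for $1\leqslant j<k$, together with $i_k=h$ and $l_k=0$.

Given such a profile and $\eta\in(0,1/4]$, we build a *branch* issuing from a state $a$ with $U(a)=V(a)=0$. It is a path made of ramps of depths $i_1,\dots,i_k$. The top of the $j$th ramp is joined to the bottom $x_{j-1}$ of the previous one, with $x_0=a$. Along the $j$th ramp, $V$ decreases by unit steps from $u_j$ to $l_j$, and $U=j\ln(1/(4\eta))$. All proposal probabilities between neighbors are $1/4$, except that the proposal from $x_j$ towards $a$ has probability $z$.

A *test problem* consists of a route with parameter $\eta$ and, possibly, a dead end with parameter $1/(4N)$. They issue from the same state $a$, share a value $z\in[r,2r]$, and have at most $2^{h+1}$ ramps in all. The graph is a path, so $q$ is reversible. The feasible states are $a$ and the end $b$ of the route. If the route has $k$ ramps, detailed balance for $P_0$ gives
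$$\widetilde\pi(b)/\widetilde\pi(a)=(\eta/z)^k.\tag{4.1}$$

Test problems belong to $\mathcal C(h,K_h)$ for a suitable $K_h$. Indeed, $h_V\leqslant\max V\leqslant h$, and (A.1)–(A.3) are clear. For (A.4), a basin containing $a$ has root $a$. For any other basin, let $j$ index the first ramp that it meets. Its ceiling is below $u_j$, so nestedness places $x_j$ in its floor. Moving towards $x_j$ within the basin never increases $U$.

In every test problem, $P_\theta=e^{-\theta}P_0+(1-e^{-\theta})P_\infty$. As in the threshold representation of Hajek and Sasaki (1989), a schedule is therefore equivalent to a random binary word $\omega$, the same for all test problems. From now on, the letter $1$ stands for $P_0$. The chain moves within each ramp as in Section 4.1, and it also passes from $x_{j-1}$ to the top of the $j$th ramp with probability $\omega_n$ times the parameter of the branch.

Appending zeros does not increase the error. We may thus assume that $N$ is large and that the last $h$ letters are zeros. We set $\omega_n=0$ for $n>N$. Throughout the rest of the section, we suppose that
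$$e(\theta,\mathcal P)\leqslant e^{-L}\quad\text{for all test problems }\mathcal P.\tag{4.2}$$

A *placement* of a profile in $\omega$ is a sequence $\mathbf t=(t_1,\dots,t_k)$ such that $\omega_{t_j}=1$ and $t_{j+1}-t_j>i_j$ for all $j$, where $t_{k+1}:=N+1$. Its *cost* and its *weight* are
$$\sum_{j=1}^kd_{i_j}(t_j,t_{j+1})\qquad\text{and}\qquad F(\mathbf t;z):=\prod_{j=1}^kF_{i_j}(t_j,t_{j+1}-1;z).$$

**Lemma 4.2** *Consider a test problem whose route has $k$ ramps. Let $\alpha(n)$ be the probability, given $\omega$, of being at $a$ at time $n$ when the chain starts at $a$ and entry into the route is suppressed. Then, summing over the placements of the route,*
$$\Big|\,\mathrm E\sum_{\mathbf t}\alpha(t_1-1)F(\mathbf t;z)-z^{-k}\Big|\leqslant N^Ce^{-L}.$$
*In the absence of a dead end, $\alpha\equiv1$.*

*Proof.* The probability $f(\eta)$ of ending at $b$, starting from $a$, is a polynomial of degree at most $N$. A trajectory ending at $b$ must enter each of the $k$ ramps. Hence $f(\eta)=O(\eta^k)$, and the coefficient of $\eta^k$ comes from the trajectories that enter each ramp exactly once and never exit. This coefficient is the expectation in the statement.

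By (4.1) and (4.2), the polynomial $(1+(\eta/z)^k)f(\eta)-(\eta/z)^k$ is bounded by $Ce^{-L}$ on $[0,1/4]$. Markov's inequality for polynomials (Borwein and Erdélyi (1995)) states that, on this interval, $\|g'\|_\infty\leqslant8(\deg g)^2\|g\|_\infty$. Applying it $k$ times bounds the coefficient of $\eta^k$. □

### 4.3 Forbidden patterns and the binary counter

Fix $R\geqslant h$. A word is *bad* if some profile of length $k\leqslant2^{h+1}$, with $i_k=h$ and $u_k\geqslant h+1$, has a placement of cost at most $3R$. No other condition is imposed on this profile.

**Lemma 4.3** *The probability that $\omega$ is bad is at most $N^Ce^{CR-L}$.*

*Proof.* In a bad word, choose a witnessing profile and placement with $k$ minimal. Each of the following operations would give a shorter witness without increasing the cost, by the additivity and monotonicity of $d_i$.

1. If $u_j\geqslant h+1$ for some $j<k$, discard the later entries and set $i_j=h$. Hence $u_j\leqslant h$ for $j<k$, and $u_k=h+1$.
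2. If $l_j\leqslant0$ for some $1\leqslant j<k$, discard the first $j$ entries. Hence $l_j\geqslant1$ for these $j$.
3. If nestedness fails for $j<j'$, take $j'$ minimal, and note that $j'<k$. Replace $i_j,\dots,i_{j'}$ by the single entry $u_j-l_{j'}\leqslant h$, and discard $t_{j+1},\dots,t_{j'}$. The new entry is at least each of those it replaces and at most their sum, and the later levels are unchanged. Hence the profile is nested.

In particular, $l_1=1$. Let $m$ be the last index below $k$ with $l_m=1$. Then $(i_1,\dots,i_m)$ is a dead end and $(i_{m+1},\dots,i_k)$ is a route.

Apply Lemma 4.2 to this route at $z=r$, with and without the dead end, and subtract. Summing over the placements $\mathbf s$ of the route, we obtain
$$\mathrm E\sum_{\mathbf s}\big(1-\alpha(s_1-1)\big)F(\mathbf s;r)\leqslant2N^Ce^{-L}.\tag{4.3}$$
All terms are nonnegative. On a word with the chosen witness, consider the term $\mathbf s=(t_{m+1},\dots,t_k)$. The trajectories that enter the ramps of the dead end at times $t_1,\dots,t_m$ give
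$$1-\alpha(t_{m+1}-1)\geqslant\tfrac12(4N)^{-m}\prod_{j\leqslant m}F_{i_j}(t_j,t_{j+1}-1;r).$$
The factor $1/2$ accounts for the possibility of entering a ramp at other times, which multiplies each holding probability by at least $1-1/(2N)$.

By Lemma 4.1, this term of (4.3) is at least $N^{-C}e^{-CR}$. A union bound over the finitely many profiles completes the proof. □

Let $\sigma(j)$ be the sum of the binary digits of $j$, and let $v(j)$ be the exponent of $2$ in $j$. The *counter* is the profile
$$k=2^h-1,\qquad i_j=v(j)\quad(j<k),\qquad i_k=h .$$
Since $\sigma(j)=\sigma(j-1)+1-v(j)$, we have $u_j=\sigma(j-1)+1\leqslant h$ and $u_k=h$, while $l_j=\sigma(j)$ for $j<k$.

The counter is nested. Indeed, $\sigma(j')>\sigma(j)$ for $j<j'<j+2^{v(j)}$, the upper level at index $j+2^{v(j)}$ is $u_j+1$, and $u_k$ is maximal. It is therefore a route.

**Lemma 4.4** *A word that is not bad contains at most $N/R+1$ placements of the counter of cost at most $R$.*

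*Proof.* It suffices to show that two distinct such placements satisfy $|t_k-t'_k|>R$.

If $t_k<t'_k\leqslant t_k+R$, then $(t_1,\dots,t_k,t'_k)$ is a placement of $(i_1,\dots,i_{k-1},0,h)$. Its cost is at most $2R$ and its last upper level is $h+1$, so the word is bad.

Suppose that $t_k=t'_k$. Let $j<k$ be the last index at which the placements differ, say $t_j<t'_j<t_{j+1}$. Put $g=j-2^{v(j)}$, and let $m$ be the least integer in $[g,j-1]$ with $t'_{m+1}>t_j$. Consider the profile and the times
$$(i_1,\dots,i_{j-1},i^*,i_{m+1},\dots,i_k),\qquad(t_1,\dots,t_j,t'_{m+1},\dots,t'_k),$$
where $i^*$ is chosen as follows.

- If $m=g$, take $i^*=i_j$. Then $(t_j,t'_{m+1}]\subset(t_j,t_{j+1}]$, and $u_j-i^*=\sigma(j)=l_m+1$.
- If $m>g$, take $i^*=i_m$. Then $(t_j,t'_{m+1}]\subset(t'_m,t'_{m+1}]$, and $u_j-i^*=l_m+\sigma(j-1)-\sigma(m-1)\geqslant l_m+1$. The inequality holds because $j-1$ is the unique maximizer of $\sigma$ on $[g,j-1]$.

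In both cases the cost is at most $2R$. The final part of the counter is run from at least one level higher than usual, so the last upper level is at least $h+1$.

If $t'_{m+1}-t_j\leqslant i^*$, replace $i^*$ by $0$. This raises the later levels and adds at most $h\leqslant R$ to the cost. We obtain a placement of length at most $2k$ showing that the word is bad, which is a contradiction. □

### 4.4 Proof of Theorem 4.1

We must show that (4.2) forces $L\leqslant CN^{1/2^h}$. We may assume that $L\geqslant N^{1/2^h}$, so that powers of $N$ are $e^{o(L)}$. Take $R=\varepsilon L$, with the constant $\varepsilon>0$ so small that Lemma 4.3 bounds the probability of a bad word by $e^{-L/2}$.

Let $k=2^h-1$. Summing over placements of the counter, define the polynomial
$$\Psi(z):=\mathrm E\Big[\mathbb 1_{\{\omega\text{ not bad}\}}\sum_{\mathrm{cost}(\mathbf t)\leqslant R}F(\mathbf t;z)\Big].$$
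There are at most $N^k$ placements. Lemma 4.2 without a dead end and the upper estimate of Lemma 4.1 therefore give
$$|1-z^k\Psi(z)|\leqslant e^{-cR}\qquad\text{for }z\in[r,2r].$$
By Lemmata 4.1 and 4.4, we also have $|\Psi|\leqslant M^k$ on $\Delta$, where $M:=2(N/R+1)^{1/k}$. Put
$$G(z):=\frac{1-z^k\Psi(z)}{(1+Mz)^k}.$$
On $\Delta$ we have $|1+Mz|\geqslant\max(1,M|z|)$. Hence $|G|\leqslant2$ on $\Delta$, and $|G|\leqslant e^{-cR}$ on $[r,2r]$. At the point $z_*=r/M$, on the other hand,
$$|G(z_*)|\geqslant\frac{1-r^k}{(1+r)^k}\geqslant2^{-k-1}.$$

In the unit disc slit along $[0,1]$, the harmonic measure of the slit seen from $-x$ is $\frac2\pi\arcsin\frac{1-x}{1+x}$ (see Garnett and Marshall (2005)). The harmonic measure of $[r,2r]$ in $\Delta\setminus[r,2r]$, seen from $z_*$, is thus at least $1/(\pi M)$. Since $\ln|G|$ is subharmonic,
$$2^{-k-1}\leqslant|G(z_*)|\leqslant2\exp\big(-cR/(\pi M)\big).$$
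Consequently $R\leqslant CM$, that is, $R^k\leqslant C(N/R+1)$. As $R$ is large, this gives $R^{2^h}=R^{k+1}\leqslant CN$. □

## 5 Main results

**Theorem 5.1** *Let $h\geqslant1$.*

(i) *For every $K\geqslant2$ and $N\geqslant1$, there is a schedule with values in $\{K,\infty\}$, whose law depends only on $h$, $K$ and $N$, such that*
$$e(\theta,\mathcal P)\leqslant C\exp\big(-cN^{1/2^h}\big)\qquad\text{for all }\mathcal P\in\mathcal C(h,K).$$
*The constants $c,C>0$ depend only on $h$ and $K$.*

(ii) *If $K\geqslant K_h$, every schedule of length $N$ has error at least $\exp(-C'N^{1/2^h})$ on some problem in $\mathcal C(h,K)$, where $C'$ depends only on $h$.*

*In particular,* (1.1) *holds.*

*Proof.* For (i), we may assume that $N$ is large. Take the largest $L$ with $\ell_h\leqslant N$, and use $\mathsf E_h$ preceded by zeros. By (3.1), $L\geqslant cN^{1/2^h}$. Proposition 3.1(c) and Lemma 2.1(ii) give the bound. Part (ii) is Theorem 4.1, since the classes increase with $K$. □

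**Corollary 5.1 (Relaxation)** *Let $\widetilde\Omega$ be any nonempty proper subset of $\Omega$, let $U$ be any energy, and take $V=\mathbb 1_{\Omega\setminus\widetilde\Omega}$. For each sufficiently large fixed $K$, the deterministic schedule $0^L(10^L)^L$, of length $N=L^2+2L$, has error $O(e^{-c\sqrt N})$. Here $1$ stands for $\theta=K$ and $0$ for $\theta=\infty$.*

*Proof.* The problem satisfies (A.1) with $h_V\leqslant1$, and this word is $\mathsf E_1$. □

**Corollary 5.2 (Annealing)** *Let $q$ be symmetric, and let $V$ satisfy* (A.1) *with $h_V\leqslant h$, where $h\geqslant1$. Simulated annealing for $V$, with a suitable random two-valued temperature schedule of length $N$, samples the uniform law on the global minima with error $O(\exp(-cN^{1/2^h}))$.*

*Proof.* Take $U=0$ in Theorem 5.1(i). □

**Note 5.1** Infinite multipliers are only a convenience. For $\theta\geqslant K$, we have $P_\theta=e^{K-\theta}P+(1-e^{K-\theta})P_\infty$. Replacing $\infty$ by $K+N$ therefore changes the error by at most $Ne^{-N}$.

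**Note 5.2** Assumption (A.1) cannot be dropped. Consider the path $(a,s,x)$ with $V=(0,2,1)$, $U=0$, and proposal probability $1/4$ between neighbors, so that $h_V=1$. Start at $x$, fix the multipliers, and put $\varepsilon_n=e^{-\theta_n}$.

If $\sum_n\varepsilon_n\leqslant1$, the chain never leaves $x$ with probability at least $3/4$. Otherwise, let $m$ be the last index with $\sum_{n\geqslant m}\varepsilon_n>1$, and choose $n\geqslant m$ with $\varepsilon_n\geqslant1/N$. Whatever the state at time $n-1$, the chain is infeasible at time $n$ with probability at least $\varepsilon_n^2/4$. It then remains infeasible with probability at least $3/16$. Thus every schedule, random or not, has error at least $3/(64N^2)$.

**Note 5.3** Theorem 5.1 describes the dependence on a horizon $N$ fixed in advance. Its constants depend on $K\geqslant|\Omega|$, so it makes no claim of efficiency on large state spaces. The lower bound is a minimax statement: the unfavorable problem may depend on $N$ and on the schedule, and a particular problem may allow a faster rate. It also relies on the schedule being chosen without observing the chain. Finally, for $h\geqslant2$ our schedule is random, and we do not know whether a deterministic one can attain (1.1).
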